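\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathrm{gen}(P_S,P_{W|S})}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Information-theoretic analysis of generalization\\ without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We remove the independence assumption from the mutual information bound of Xu and Raginsky. For a subgaussian loss and an arbitrarily dependent dataset, their bound holds after multiplication by an explicit function of the $\beta$-mixing coefficients, which equals one for independent data. The result is optimal up to a universal constant for every sample size, every information budget and every sequence of mixing coefficients. In particular, the rate $\sqrt{I(S;W)/n}$ is guaranteed exactly when $\sum_k\beta_k\log(e/\beta_k)<\infty$. For stationary data under this condition, the leading term is governed by the long-run variance of the loss, with the optimal constant. The proof uses a new weighted decoupling estimate, and applies even when the empirical risk does not concentrate at a subgaussian rate.
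\end{abstract}

\section{Introduction}

An algorithm whose output carries little information about its training data cannot overfit much. Building on Russo and Zou \cite{RZ}, Xu and Raginsky \cite[Theorem~1]{XR} made this precise. If the dataset $S$ consists of $n$ i.i.d.\ instances and the loss of each hypothesis is $\sigma$-subgaussian, then the expected generalization error of the output $W$ is, in absolute value, at most
\begin{equation}\label{eq:XR}
\sqrt{\frac{2\sigma^2}{n}I(S;W)} .
\end{equation}
Later work refined the information measure, using individual samples \cite{BZV}, supersamples \cite{SZ,LFKZ} and chaining \cite{AAV,CR}. As a function of $\sigma$, $n$ and $I(S;W)$, however, \eqref{eq:XR} cannot be lowered (see Appendix~\ref{app:lower}). This paper weakens its hypothesis instead.

Existing extensions to dependent data mostly follow one of two routes. The first is blocking \cite{Yu,RSS}. Ab\'el\`es, Clerico and Neu \cite{ACN} obtain in this way, for bounded losses, an extra factor $\sqrt{\log n}$ under geometric mixing, and the rate $n^{-a/(1+2a)}$ when the coefficients decay like $k^{-a}$. The second route inserts a concentration inequality for a particular class of processes into the proof of \eqref{eq:XR}. Kavian, Zaidi and Sefidgaran \cite{KZS} thus obtain a bound of order $\sqrt{t_{\rm mix}I(S;W)/n}$ for Markov chains and bounded losses; see \cite{KA,BA} for related work on Markov and regenerative data. In empirical process theory, Doukhan, Massart and Rio \cite{DMR95} and Deb and Mukherjee \cite{DM} prove maximal inequalities that avoid the loss due to blocking. These depend on the cardinality or bracketing entropy of the class, and on a uniform bound or envelope for it.

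We prove a version of \eqref{eq:XR} that keeps its assumption on the loss and places no restriction on the dependence (Theorem~\ref{th:main}). It reduces to \eqref{eq:XR}, constant included, for independent data. It preserves the rate of \eqref{eq:XR} under geometric mixing and under polynomial mixing of every order $a>1$. A matching lower bound holds for all values of the parameters, including long-range dependence (Theorem~\ref{th:lower}). For stationary data we also find the optimal leading constant (Theorem~\ref{th:var}). Finally, we show that a spectral gap cannot replace the mixing coefficients (Theorem~\ref{th:gap}). To our knowledge, the rate of \eqref{eq:XR} for subgaussian losses was not previously established even for uniformly ergodic Markov chains. Like \eqref{eq:XR}, all our bounds are in expectation.

We close this section with the notation, which follows \cite{XR}. The instance space $\sZ$ and the hypothesis space $\sW$ are standard Borel, and the loss $\ell:\sW\times\sZ\to\R$ is measurable. The dataset $S=(Z_1,\ldots,Z_n)$ has an arbitrary joint law $P_S$ whose marginals all equal $\mu$. A learning algorithm is a Markov kernel $P_{W|S}$. We write
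\[
L_\mu(w)=\int\ell(w,z)\,\mu({\rm d}z),\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),
\]
\[
\gen=\E[L_\mu(W)-L_S(W)] .
\]
The loss is called $\sigma$-subgaussian if $\log\E e^{\lambda(\ell(w,Z)-L_\mu(w))}\le\lambda^2\sigma^2/2$ for $Z\sim\mu$, all $w\in\sW$ and all $\lambda\in\R$. Throughout, $\sigma$ and $\eps$ are positive and finite, logarithms are natural, and $[n]=\{1,\ldots,n\}$.

\section{Dependence within the dataset}

For random elements $X$ and $Y$, let $\beta(X,Y)=\sup_A|P_{X,Y}(A)-(P_X\otimes P_Y)(A)|$. The $\beta$-mixing coefficients of $S$ are
\[
\beta_k=\max_{1\le t\le n-k}\beta\big((Z_1,\ldots,Z_t),(Z_{t+k},\ldots,Z_n)\big),\qquad 1\le k<n,
\]
with $\beta_k=0$ for $k\ge n$. They are defined for every $P_S$, lie in $[0,1]$, and are nonincreasing in $k$. They all vanish if and only if the instances are independent.

Put $h(x)=x\log(e/x)$, with $h(0)=0$. This function increases on $[0,1]$. For a nonincreasing sequence $b=(b_k)$ in $[0,1]$ and for $r\ge0$, define
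\begin{equation}\label{eq:tau}
\tau(b,r)=\sum_{k=1}^{n-1}b_k+\sum_{\substack{1\le k<n\\ b_k>(k-1)r}}b_k\log\frac1{b_k}.
\end{equation}
The argument $r$ will be the information per instance. The quantity $\tau(b,r)$ is nondecreasing in each $b_k$ and nonincreasing in $r$, so
\[
\tau(\beta,r)\le\bar\tau\triangleq\sum_{k=1}^{n-1}h(\beta_k).
\]
The sum $\bar\tau$ is classical. Rio's covariance inequality \cite{Rio} bounds $n\Var L_S(w)$ by a constant times $\sigma^2(1+\bar\tau)$ for a \emph{fixed} $w$. Summability of $h(\beta_k)$ is the subgaussian case of the central limit condition in \cite{DMR94}. We will see that the same factor suffices for a hypothesis chosen from the data.

\section{Bounding generalization error via $I(S;W)$ under dependence}

The proof of \eqref{eq:XR} rests on the Donsker--Varadhan inequality \cite[Corollary~4.15]{BLM}: if $F(W,S)$ is nonnegative or integrable, then
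\begin{equation}\label{eq:DV}
\E F(W,S)\le I(S;W)+\sup_w\log\E e^{F(w,S)} .
\end{equation}
There, $F$ is a multiple of the centered empirical risk. Under dependence this choice fails, however accurately the moment generating function is evaluated.

To see why, consider the stationary chain that keeps its value with probability $1/2$ and otherwise draws a fresh standard Gaussian. It has $\beta_k\le2^{-k}$. For $\ell(w,z)=z$, the event that the chain never moves gives $\E e^{\lambda L_S(w)}\ge\max\{1,2^{-n}e^{\lambda^2/2}\}$. Treating $\lambda\le2\sqrt n$ and $\lambda>2\sqrt n$ separately, we find for $\eps\le n$ that
\[
\inf_{\lambda>0}\frac{\eps+\log\E e^{\lambda L_S(w)}}{\lambda}\ge\frac{\eps}{2\sqrt n}.
\]
This is linear in the information $\eps$, whereas we will prove a bound of order $\sqrt{\eps/n}$. The large values of the loss therefore need a different treatment.

\subsection{A weighted decoupling estimate}

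We attach to each instance a random length $R_i$, which measures how far the dependence around position $i$ extends in the realized dataset. After each instance is discounted by $R_i$, the information can be charged as if the data were independent. Let $B_d=\sum_{k>d/2}\beta_k$.

\begin{lemma}[proved in Appendix~\ref{app:weights}]\label{lm:weights}
For every $P_S$ and every integer $d\ge1$, there are functions $R_1,\ldots,R_n$ of $S$, with values in $\{d,2d,4d,\ldots\}$, such that
\begin{equation}\label{eq:Ra}
\frac1n\sum_{i=1}^n\E\big[R_i\I\{R_i>d\}\big]\le88B_d
\end{equation}
and the following holds. For every $P_{W|S}$ and every measurable $x:\sW\times\sZ\to[0,\infty)$ with $\sup_w\E e^{x(w,Z)}\le1+u$,
\begin{equation}\label{eq:Rb}
\frac1n\sum_{i=1}^n\E\,\frac{x(W,Z_i)}{R_i}\le\frac{4I(S;W)}{n}+\frac{16u}{d}.
\end{equation}
\end{lemma}

The lengths depend neither on the loss nor on the algorithm. In \eqref{eq:Rb} the information is paid once for all scales together, which is why no factor $\log n$ appears below.

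\subsection{Upper bound on expected generalization error}

\begin{theorem}[proved in Appendix~\ref{app:main}]\label{th:main}
Let $P_S$ be arbitrary, let the loss be $\sigma$-subgaussian, and suppose $I(S;W)\le\eps$. Then
\begin{equation}\label{eq:main}
\big|\gen\big|\le\Big(1+C\sqrt{\tau(\beta,\eps/n)}\Big)\sqrt{\frac{2\sigma^2\eps}{n}},
\end{equation}
where $C$ is a universal constant.
\end{theorem}

The proof gives $C=400$, which we have not optimized. In particular, \eqref{eq:XR} holds for every dataset once $\sigma$ is replaced by
\[
\bar\sigma\triangleq\sigma\big(1+C\sqrt{\bar\tau}\big).
\]

For stationary data and $\eps=o(n)$, the constant $C$ and the mixing coefficients can be removed from the leading term.

\begin{theorem}[proved in Appendix~\ref{app:var}]\label{th:var}
Let $b$ be a nonincreasing sequence in $[0,1]$ with $\sum_{k\ge1}h(b_k)<\infty$. There is a function $\omega$, depending only on $b$ and satisfying $\omega(r)\to0$ as $r\to0$, with the following property. Let $(Z_i)_{i\ge1}$ be stationary, with $\beta_k\le b_k$ for all $k$ and all sample sizes. For a $\sigma$-subgaussian loss, put
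\[
v=\sup_{w\in\sW}\lim_{n\to\infty}n\Var L_S(w).
\]
Then, for all $n$, all $\eps\ge1$ and all algorithms with $I(S;W)\le\eps$,
\[
\big|\gen\big|\le\Big(\sqrt{2v}+\sigma\,\omega(\eps/n)\Big)\sqrt{\frac\eps n}.
\]
\end{theorem}

To first order, then, \eqref{eq:XR} holds with the long-run variance $v$ in place of $\sigma^2$. This can be smaller than \eqref{eq:XR} itself, for instance when the losses are negatively correlated. The constant $\sqrt2$ is optimal already for independent data.

\subsection{Upper bound on $\E|L_\mu(W)-L_S(W)|$}

Append to $W$ the sign $s\in\{\pm1\}$ of $L_\mu(W)-L_S(W)$, and give the hypothesis $(w,s)$ the loss $s\,\ell(w,z)$. The new loss is $\sigma$-subgaussian, and the information grows by at most $\log2$. Theorem~\ref{th:main} then gives the following extension of \cite[Theorem~4]{XR}.

\begin{corollary}\label{co:abs}
Under the conditions of Theorem~\ref{th:main},
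\[
\E\big|L_\mu(W)-L_S(W)\big|\le\sqrt{\frac{2\bar\sigma^2}{n}(\eps+\log2)} .
\]
\end{corollary}

For countable $\sW$, the condition $I(S;W)\le\eps$ in these results can be relaxed to Russo and Zou's condition $I(\Lambda;W)\le\eps$, where $\Lambda=(L_S(w))_{w\in\sW}$. Indeed, an output $W'$ redrawn from $P_{W|\Lambda}$ has the same joint law with $\Lambda$ as $W$ does, and $I(S;W')=I(\Lambda;W)$.

\subsection{Lower bounds}

\begin{theorem}[proved in Appendix~\ref{app:lower}]\label{th:lower}
There is a universal constant $c>0$ with the following property. For all $n$, $\eps$, $\sigma$ and every nonincreasing sequence $b$ in $[0,1]$, there exist a stationary dataset with $\beta_k\le b_k$ for all $k$, a nonnegative $\sigma$-subgaussian loss, and an algorithm with $I(S;W)\le\eps$, such that
\[
\gen\ge c\sqrt{\big(1+\tau(b,\eps/n)\big)\frac{\sigma^2\eps}{n}} .
\]
\end{theorem}

Let $G_n(b,\eps)$ be the supremum of $|\gen|$ over all problems with $\beta_k\le b_k$, a $\sigma$-subgaussian loss and $I(S;W)\le\eps$. Theorems~\ref{th:main} and~\ref{th:lower} show that, with universal constants,
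\begin{equation}\label{eq:order}
G_n(b,\eps)\asymp\sigma\sqrt{\big(1+\tau(b,\eps/n)\big)\frac{\eps}{n}} .
\end{equation}
By monotone convergence, $\tau(b,1/n)\to\sum_kh(b_k)$ as $n\to\infty$. Hence $G_n(b,\eps)=O(\sigma\sqrt{\eps/n})$ uniformly in $n$ and $\eps$ if and only if $\sum_kh(b_k)<\infty$.

The next result concerns the choice of dependence measure.

\begin{theorem}[proved in Appendix~\ref{app:gap}]\label{th:gap}
There is a universal constant $c>0$ such that, for all $n$ and $\eps\le n$, there exist a stationary reversible Markov chain with absolute spectral gap $1/2$, a $1$-subgaussian loss, and an algorithm with $I(S;W)\le\eps$ and $\gen\ge c\,\eps/\sqrt n$.
\end{theorem}

At $\eps=\sqrt n$ the information per instance vanishes, but the generalization error does not. The maximal correlation of such a chain at lag $k$ is $2^{-k}$. Thus Theorem~\ref{th:main} is false with $\rho$-mixing or $\alpha$-mixing coefficients in place of $\beta_k$.

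\section{Learning problems and algorithms with dependent data}

We first evaluate the bound for two families of processes. We then carry over guarantees of the kind given in \cite[Section~4]{XR}. The loss is $\sigma$-subgaussian throughout.

\subsection{Markov chains}

Suppose $S$ is a stationary Markov chain whose $t_{\rm mix}$-step distributions from any two states are within $1/2$ in total variation. Then $\beta_k\le2^{-\lfloor k/t_{\rm mix}\rfloor}$, so $\bar\tau\le t_{\rm mix}\sum_{j\ge0}h(2^{-j})\le4t_{\rm mix}$. Therefore
\[
\big|\gen\big|\le\big(1+2C\sqrt{t_{\rm mix}}\big)\sqrt{\frac{2\sigma^2}{n}I(S;W)} .
\]
Up to a constant, this is the bound of \cite{KZS} with $\sigma$ in place of the range of the loss.

\subsection{Polynomial mixing}

Let $b_k=k^{-a}$, $n\ge2$ and $1\le\eps\le n$. The second sum in \eqref{eq:tau} runs over $k$ up to order $(n/\eps)^{1/(1+a)}$. With constants depending on $a$, \eqref{eq:order} gives
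\[
G_n(b,\eps)\asymp\sigma\sqrt{\frac\eps n}\times
\begin{cases}
1,&a>1,\\
\sqrt{\log n}+\log(n/\eps),&a=1,\\
n^{(1-a)/2},&0<a<1.
\end{cases}
\]
For $a>1$ this may be compared with the rate $n^{-a/(1+2a)}$ of \cite{ACN}. The assumptions are not nested: the coefficient in \cite{ACN} is specific to the loss but is bounded almost surely, and it also yields high-probability bounds. Both results apply to bounded losses on uniformly mixing data.

\subsection{Empirical risk minimization and the Gibbs algorithm}

If $\sW$ is finite, then $I(S;W)\le\log|\sW|$, and the expected empirical risk of an empirical risk minimizer is at most $\min_wL_\mu(w)$. Its expected excess risk is therefore at most $\sqrt{2\bar\sigma^2\log|\sW|/n}$.

For a nonnegative loss, the Gibbs algorithm with prior $Q$ and parameter $\gamma>0$ is given by $P_{W|S=s}({\rm d}w)\propto e^{-\gamma L_s(w)}Q({\rm d}w)$. For each $s$ it minimizes $\int L_s\,{\rm d}\pi+D(\pi\|Q)/\gamma$ over probability measures $\pi$ \cite[Theorem~5]{XR}. Theorem~\ref{th:main} bounds its expected generalization error by $I(S;W)/\gamma+\gamma\bar\sigma^2/(2n)$. Since $I(S;W)\le\E D(P_{W|S}\|Q)$, we obtain
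\[
\E L_\mu(W)\le\inf_\pi\Big\{\int L_\mu\,{\rm d}\pi+\frac1\gamma D(\pi\|Q)\Big\}+\frac{\gamma\bar\sigma^2}{2n}.
\]
Neither algorithm needs to thin or block the data.

\appendix

\section{Proof of Lemma~\ref{lm:weights}}\label{app:weights}

\paragraph{Good cells.}
A \emph{scale} is a number $q\in\{d,2d,4d,\ldots\}$. A \emph{cell} of scale $q$ is an integer interval $Q=((a-1)q,aq]$, with $a\ge1$, that meets $[n]$. Its \emph{extension} is $Q^+=((a-2)q,aq]$. Write
\[
Z_Q=(Z_i)_{i\in Q\cap[n]},\qquad Z_{<Q}=(Z_i)_{1\le i\le(a-2)q}.
\]
Let $P_Q$ be the law of $(Z_{<Q},Z_Q)$, and let $\Pi_Q$ be the product of its two marginals. The Hahn decomposition gives a set $\Gamma_Q$ such that $P_Q\le2\Pi_Q$ on $\Gamma_Q$ and $P_Q\ge2\Pi_Q$ on its complement. When $a\le2$ the past is empty, and we take $\Gamma_Q$ to be the whole space.

Call $Q$ \emph{good} if $(Z_{<Q},Z_Q)\in\Gamma_Q$, and \emph{bad} otherwise. Then
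\[
\PP[Q\text{ is bad}]\le2(P_Q-\Pi_Q)(\Gamma_Q^c)\le2\beta_q .
\]
Only cells with $a\ge3$ can be bad, and there are at most $n/q$ of these at scale $q$.

\paragraph{The lengths.}
As in a Whitney decomposition, we force the local scale to vary slowly. For $t\in\mathbb Z$, let
\[
\varrho(t)=\max\Big\{d,\ \max_{Q\text{ bad}}\Big(2|Q|-\tfrac15\operatorname{dist}(t,Q)\Big)\Big\}.
\]
This function is $\frac15$-Lipschitz. Let $R_i$ be the scale with $R_i\le\varrho(i)<2R_i$, and let $Q_i$ be the cell of scale $R_i$ containing $i$. The cell $Q_i$ is good, since otherwise $\varrho(i)\ge2R_i$.

If $R_i>d$, then $R_i\le\sum_{Q\text{ bad}}(2|Q|-\operatorname{dist}(i,Q)/5)_+$. Summed over $i$, a bad cell of scale $q$ contributes at most $2q^2+20q^2$. Hence
\[
\sum_i\E\big[R_i\I\{R_i>d\}\big]\le\sum_q\frac nq\cdot2\beta_q\cdot22q^2=44n\sum_qq\beta_q .
\]
Since $q\beta_q\le2\sum_{q/2<k\le q}\beta_k$, this proves \eqref{eq:Ra}.

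\paragraph{Bounded overlap.}
Call a finite family of cells \emph{separated} if their extensions are pairwise disjoint. Let $\mathcal Q$ be the set of distinct cells among $Q_1,\ldots,Q_n$. If $Q_i$ has scale $q$ and $t\in Q_i^+$, then $|t-i|<2q$, so
\[
\tfrac35q<\varrho(t)<\tfrac{12}5q .
\]
For a given $t$, at most two scales satisfy these inequalities. At each scale, $t$ lies in at most two extensions. Thus no point lies in more than four extensions of cells of $\mathcal Q$. Greedy coloring in the order of the left endpoints of the extensions splits $\mathcal Q$ into four separated families.

Put $Y_Q(w,S)=|Q|^{-1}\sum_{i\in Q\cap[n]}x(w,Z_i)$. Let $T(w,S)$ be the supremum of $\sum_{Q\in\mathcal F}Y_Q$ over separated families $\mathcal F$ of good cells. Since $x\ge0$,
\begin{equation}\label{eq:4T}
\sum_{i=1}^n\frac{x(w,Z_i)}{R_i}\le\sum_{Q\in\mathcal Q}Y_Q(w,S)\le4T(w,S).
\end{equation}

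\paragraph{The exponential moment of $T$.}
Fix $w$ and let $\Delta_Q=e^{Y_Q}-1\ge0$. Subfamilies of separated families are separated, so expanding $\prod_Q(1+\Delta_Q)$ gives
\[
e^{T}\le\sum_{\mathcal F\text{ separated}}\ \prod_{Q\in\mathcal F}\Delta_Q\I\{Q\text{ is good}\}.
\]
Consider a fixed nonempty $\mathcal F$ and its rightmost cell $Q$. All other cells of $\mathcal F$ lie to the left of $Q^+$. The product $H$ of their factors, indicators included, is therefore a nonnegative function of $Z_{<Q}$. By the definition of $\Gamma_Q$,
\[
\E\big[H\Delta_Q\I\{Q\text{ is good}\}\big]\le2\,\E H\;\E\Delta_Q .
\]
By induction, the term indexed by $\mathcal F$ has expectation at most $\prod_{Q\in\mathcal F}2\E\Delta_Q$.

By convexity, $\Delta_Q\le|Q|^{-1}\sum_{i\in Q\cap[n]}(e^{x(w,Z_i)}-1)$. Summing over all cells gives $\sum_Q\E\Delta_Q\le\sum_qnu/q=2nu/d$. Therefore
\[
\E e^{T(w,S)}\le\prod_Q(1+2\E\Delta_Q)\le e^{4nu/d}.
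\]
Now \eqref{eq:DV} gives $\E T(W,S)\le I(S;W)+4nu/d$. Together with \eqref{eq:4T}, this proves \eqref{eq:Rb}.\qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

By scaling we take $\sigma=1$. Let $r=\eps/n$, and let $f(w,z)$ be either $L_\mu(w)-\ell(w,z)$ or its negative. We must bound
\[
A=\frac1n\sum_{i=1}^n\E f(W,Z_i)
\]
from above. Each $f(W,Z_i)$ is integrable by \eqref{eq:DV}. We will clip $f$ and treat the excess by Lemma~\ref{lm:weights}. For the clipped part, the use of coupling and the choice of the gap length follow Doukhan, Massart and Rio \cite{DMR95}.

\paragraph{Tail estimates.}
For fixed $w$, the variable $f=f(w,Z)$ satisfies $\PP[f^2>s]\le2e^{-s/2}$. For any event $E$ with $\PP[E]\le p\le1$, it follows that
\begin{equation}\label{eq:rare}
\E[f^2\I_E]\le\int_0^\infty\min\{p,2e^{-s/2}\}\,{\rm d}s=2p\log\frac{2e}p\le4h(p).
\end{equation}
Given $u\in(0,1]$, define
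\[
M=\sqrt{2\log(e/u)},\qquad g=\max\{-M,\min\{f,M\}\},\qquad y=|f-g|,\qquad x=\tfrac14(f^2-M^2)_+ .
\]
Then $4x=y(y+2M)$, $M\ge1$, and $\PP[x>s]\le ue^{-2s}$ for fixed $w$. Consequently, with expectations taken for fixed $w$,
\begin{equation}\label{eq:xy}
y\le2\min\{x,\sqrt x\},\qquad\E e^{x}\le1+u,\qquad\E y\le u,\qquad\E y^2\le2u .
\end{equation}

\paragraph{Coupling.}
Berbee's lemma \cite{Berbee}, \cite[Lemma~5.1]{Rio} states the following. Let $X$ and $Y$ take values in standard Borel spaces, and let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$. Then some function $Y^*$ of $(X,Y,U)$ is independent of $X$, has the law of $Y$, and satisfies $\PP[Y^*\ne Y]=\beta(X,Y)$.

Let $J_1<J_2<\cdots$ be intervals in $[n]$ at mutual distance at least $k$. Apply the lemma to each block $Z_{J_j}$, taking $X$ to be the preceding blocks and using fresh uniform variables independent of $(S,W)$. We obtain \emph{independent} blocks $Z^*_{J_j}$, each with the law of $Z_{J_j}$, such that
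\begin{equation}\label{eq:coupling}
\PP[Z^*_{J_j}\ne Z_{J_j}]\le\beta_k,\qquad I\big((Z^*_{J_j})_j;W\big)\le\eps .
\end{equation}
The second inequality is data processing.

The lemma also gives the case of Rio's covariance inequality that we need. Fix $w$ and $i<j$. Let $H$ be a function of $(Z_1,\ldots,Z_i)$ and $V$ a function of $Z_j$, with $|H|\le|f(w,Z_i)|$ and $|V|\le|f(w,Z_j)|$. Couple $Z_j$ with a copy independent of $(Z_1,\ldots,Z_i)$, and let $V^*$ be the value of $V$ at that copy. By Cauchy--Schwarz and \eqref{eq:rare},
\begin{equation}\label{eq:cov}
|\Cov(H,V)|=|\E H(V-V^*)|\le8h(\beta_{j-i}).
\end{equation}

The following lemma is used for both Theorem~\ref{th:main} and Theorem~\ref{th:var}.

\begin{lemma}\label{lm:blocks}
Let $d,D$ be positive integers, let $\lambda>0$, and let $0<u\le\min\{1,dr\}$. For $a=2-D,\ldots,n$, put
\[
J_a=[a,a+D)\cap[n],\qquad\psi_a=\sup_w\log\E\exp\Big(\lambda\sum_{i\in J_a}g(w,Z_i)\Big).
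\]
Then
\begin{equation}\label{eq:master}
A\le\Big(1+\frac dD\Big)\frac r\lambda+\frac1{\lambda nD}\sum_a\psi_a+2M\beta_d+40dr+84\sqrt{rB_d}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a residue $s$ modulo $D+d$. The intervals $J_a$ with $a\equiv s$ are at mutual distance greater than $d$. Couple them as in \eqref{eq:coupling} and apply \eqref{eq:DV} to the independent blocks. Since $|g|\le M$,
\[
\lambda\sum_{a\equiv s}\sum_{i\in J_a}\E g(W,Z_i)\le\eps+\sum_{a\equiv s}\big(\psi_a+2\lambda M\beta_d|J_a|\big).
\]
Every $i\in[n]$ belongs to $J_a$ for exactly $D$ values of $a$. Summing over $s$ and dividing by $\lambda nD$ bounds $n^{-1}\sum_i\E g(W,Z_i)$ by the first three terms of \eqref{eq:master}.

For the excess, let $X_i=x(W,Z_i)$. Since $u\le dr$, Lemma~\ref{lm:weights} and \eqref{eq:xy} give $n^{-1}\sum_i\E[X_i/R_i]\le20r$. Also,
\[
y(W,Z_i)\le2d\,\frac{X_i}{R_i}+2\sqrt{\frac{X_i}{R_i}}\sqrt{R_i\I\{R_i>d\}} .
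\]
By Cauchy--Schwarz and \eqref{eq:Ra},
\[
\frac1n\sum_i\E y(W,Z_i)\le40dr+2\sqrt{20r\cdot88B_d}\le40dr+84\sqrt{rB_d}.\qedhere
\]
\end{proof}

Write $\tau=\tau(\beta,r)$ and $\kappa=\sqrt{2r\tau}$, and note that $B_d\le\tau$ for all $d$. Theorem~\ref{th:main} amounts to $A\le\sqrt{2r}+400\kappa$. We distinguish two cases.

\paragraph{Case 1: $\beta_1\le r$.}
Apply \eqref{eq:coupling} to singletons. This gives an i.i.d.\ dataset $S^*$ such that the events $E_i=\{Z_i^*\ne Z_i\}$ have probability at most $\beta_1$. By \eqref{eq:DV},
\[
\frac1n\sum_i\E f(W,Z_i^*)\le\inf_{\lambda>0}\Big(\frac r\lambda+\frac\lambda2\Big)=\sqrt{2r}.
\]
If $\beta_1=0$, we are done. Otherwise take $u=\beta_1$ and $d=1$. The index $k=1$ occurs in both sums of \eqref{eq:tau}, so $h(u)\le\tau$ and $(uM)^2=2uh(u)\le\kappa^2$. Using $|f|\le M+2\sqrt x$, Cauchy--Schwarz and Lemma~\ref{lm:weights}, we get
\begin{align*}
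\frac1n\sum_i\E\big[|f(W,Z_i)|\I_{E_i}\big]
&\le uM+2\Big(\frac1n\sum_i\E\frac{x(W,Z_i)}{R_i}\Big)^{1/2}\Big(\frac1n\sum_i\E[R_i\I_{E_i}]\Big)^{1/2}\\
&\le\kappa+2\sqrt{20r(\beta_1+88B_1)}\le61\kappa .
\end{align*}
The same bound holds with $Z_i^*$ in place of $Z_i$, by Lemma~\ref{lm:weights} applied to $S^*$. Hence $A\le\sqrt{2r}+122\kappa$.

\paragraph{Case 2: $\beta_1>r$.}
Let $m$ be the largest $k$ with $\beta_k>kr$. Set $d=m+1$ and $u=mr$. Then
\[
u<\beta_m\le1,\qquad\beta_d\le dr\le2u .
\]
Every $k\le m$ occurs in both sums of \eqref{eq:tau}. Thus $\tau\ge\sum_{k\le m}h(\beta_k)\ge mh(u)=m^2rM^2/2$, which gives
\begin{equation}\label{eq:uM}
mM\sqrt r\le\sqrt{2\tau},\qquad u\le uM\le\kappa .
\end{equation}
Choose
\[
\lambda=\frac{\sqrt{2r}}{1+4\sqrt\tau},\qquad D=\Big\lfloor\frac1{\lambda M}\Big\rfloor .
\]
By \eqref{eq:uM} and $d\le2m$, we have $\lambda dM<1$. Hence $D\ge d$ and $\frac12\le\lambda DM\le1$. Since $h(\beta_d)\le2h(u)=uM^2$,
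\begin{equation}\label{eq:sumh}
\lambda\sum_{k<D}h(\beta_k)\le\lambda\tau+\lambda DuM^2\le\frac\kappa4+\kappa .
\end{equation}

We estimate $\psi_a$ by telescoping covariances, in the spirit of Newman's inequality \cite{Newman}. Fix $w$ and $a$, and write
\[
g_i=g(w,Z_i),\qquad F_j=\exp\Big(\lambda\sum_{i\in J_a,\,i\le j}g_i\Big).
\]
All the exponents lie in $[-1,1]$. Therefore $F_j\ge1/e$, $|F_i-F_{i-1}|\le e\lambda|g_i|$ and $|e^{\lambda g_j}-1|\le e\lambda|g_j|$. For $j\in J_a$, \eqref{eq:cov} and \eqref{eq:sumh} give
\[
\Cov(F_{j-1},e^{\lambda g_j})=\sum_{i\in J_a,\,i<j}\Cov(F_i-F_{i-1},e^{\lambda g_j}-1)\le8e^2\lambda^2\sum_{k<D}h(\beta_k)\le10e^2\lambda\kappa .
\]
Clipping increases $f$ only where $f<-M$, so $e^{\lambda g}\le e^{\lambda f}+\lambda y$ and $\E e^{\lambda g_j}\le e^{\lambda^2/2}+\lambda\kappa$. Using $\E F_{j-1}\ge1/e$, we conclude that
\[
\E F_j\le\E F_{j-1}\big(e^{\lambda^2/2}+(1+10e^3)\lambda\kappa\big)\le\E F_{j-1}\exp\big(\lambda^2/2+202\lambda\kappa\big).
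\]
Thus $\psi_a\le|J_a|(\lambda^2/2+202\lambda\kappa)$. Since $\sum_a|J_a|=nD$, the terms of \eqref{eq:master} satisfy
\begin{gather*}
\frac r\lambda=\sqrt{r/2}+2\kappa,\qquad\frac{dr}{D\lambda}\le2Mdr\le4\kappa,\qquad\frac1{\lambda nD}\sum_a\psi_a\le\sqrt{r/2}+202\kappa,\\
2M\beta_d\le4\kappa,\qquad40dr\le80\kappa,\qquad84\sqrt{rB_d}\le60\kappa .
\end{gather*}
Their sum is at most $\sqrt{2r}+352\kappa$.\qed

\section{Proof of Theorem~\ref{th:var}}\label{app:var}

We keep the notation of Appendix~\ref{app:main}, with $\sigma=1$. By \eqref{eq:cov}, the autocovariances $c_k(w)$ of $f(w,Z_i)$ satisfy $|c_k(w)|\le8h(b_{|k|})$ for $k\ne0$. Hence the limits defining $v$ exist and equal $\sum_{k\in\mathbb Z}c_k(w)$, and $v\le1+16\sum_kh(b_k)$.

Fix $\delta\in(0,1)$. All asymptotic notation below refers to $r\to0$ and depends only on $b$ and $\delta$. We apply Lemma~\ref{lm:blocks} with
\[
d=\Big\lceil\frac{\delta^3}{\sqrt{r\log(1/r)}}\Big\rceil,\qquad D=\lceil d/\delta\rceil,\qquad u=dr,\qquad\lambda=\frac{\sqrt r}{\delta+\sqrt{v/2}} .
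\]
These choices give
\[
M^2\sim2\log d\sim\log(1/r),\qquad u=o(\sqrt r),\qquad Du\to0,\qquad B_d\to0,
\]
and $\lambda DM\le2\delta$ for small $r$. Since $\eps\ge1$, we also have $D/n\le Dr\to0$.

The sequence $h(b_k)$ is nonincreasing and summable, so $kh(b_k)\to0$. In particular $b_k\le1/k$ eventually, and hence $b_k=o(1/(k\log k))$. It follows that $M\beta_d=o(\sqrt r)$. The last three terms of \eqref{eq:master} are therefore $o(\sqrt r)$.

Fix $w$ and $a$. By dominated convergence,
\[
\E\Big(\sum_{i\in J_a}f(w,Z_i)\Big)^2=\sum_{k\in\mathbb Z}(|J_a|-|k|)_+\,c_k(w)\le Dv+16\sum_{k\ge1}\min\{k,D\}h(b_k)=D(v+o(1)).
\]
Let $Y=\sum_{i\in J_a}g(w,Z_i)$. By \eqref{eq:xy}, $|\E Y|\le Du$, and $Y$ is within $D\sqrt{2u}=o(\sqrt D)$ of the unclipped sum in $L^2$. So $\E Y^2\le D(v+o(1))$. We have $|\lambda Y|\le2\delta$, and $e^s\le1+s+e^{2\delta}s^2/2$ for $|s|\le2\delta$. Therefore
\[
\psi_a\le\lambda Du+\tfrac12e^{2\delta}\lambda^2D(v+o(1)).
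\]
There are $n+D-1=n(1+o(1))$ values of $a$, so \eqref{eq:master} yields
\[
\frac A{\sqrt r}\le(1+\delta)\big(\delta+\sqrt{v/2}\big)+e^{2\delta}\sqrt{v/2}+o(1).
\]
Define $\omega(r)$ as the supremum of $(A/\sqrt r-\sqrt{2v})_+$ over all admissible problems with $\eps/n=r$. It is finite by Theorem~\ref{th:main}. Since $v$ is bounded in terms of $b$ and $\delta$ is arbitrary, $\omega(r)\to0$.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Take $\sigma=1$ and $r=\eps/n$. Processes that hold a value for a random time are standard extremal examples for mixing conditions \cite{DMR94}. We use a variant that respects any prescribed sequence $b$.

\paragraph{The data.}
Fix $m\in\{0,\ldots,n-1\}$. Define $p_1,\ldots,p_m\ge0$ by $\sum_{j=k}^mp_j=b_k/4$ for $1\le k\le m$. Let $p_0=1-\sum_{k=1}^mp_k/(k+1)\ge3/4$. Let $\xi_t=(K_t,A_t,U_t)$, $t\in\mathbb Z$, be i.i.d.\ with independent components. Here $\PP[K_t=k]=p_k/(k+1)$ for $0\le k\le m$, the label $A_t$ is uniform on $[N]$ with $N\ge n^2$, and $U_t$ is uniform on $\mathbb T=\R/\mathbb Z$.

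Say that run $t$ \emph{covers} the interval $[t,t+K_t]$. Set $Z_i=\xi_t$ for the smallest $t$ whose run covers $i$. This process is stationary and has the following properties.
\begin{enumerate}
\item For $k\ge1$, some run starting at or before $t$ reaches $t+k$ with probability at most $\sum_{j\ge k}p_j\le b_k/4$. Resampling $(\xi_s)_{s\le t}$ therefore changes $(Z_i)_{i\ge t+k}$ with probability at most $b_k/2$, and makes it independent of $(Z_i)_{i\le t}$. Hence $\beta_k\le b_k$.
\item With probability at least $3/4$, independently of $\xi_t$, no earlier run covers $t$. In that case $Z_i=\xi_t$ for all $i\in[t,t+K_t]$.
\item For $1\le k\le m$, the first component of $Z_i$ is at least $k$ with probability at most $b_k/4$. The third component is uniform and independent of the other two.
\end{enumerate}

\paragraph{The loss and the algorithm.}
Let $\varphi_0,\ldots,\varphi_m$ be bounded functions on $\mathbb T$, each symmetrically distributed under the uniform law. Put $\sW=\mathbb T^N$ and
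\[
f\big(w,(k,a,s)\big)=\varphi_k(s+w_a),\qquad\ell=\|f\|_\infty-f\ge0 .
\]
By property 3, the law of $f(w,Z)$ is symmetric and does not depend on $w$. In particular, $L_\mu(w)-\ell(w,z)=f(w,z)$.

Let $\nu_0,\ldots,\nu_m$ be laws on $\mathbb T$ with $\theta_k=\int\varphi_k\,{\rm d}\nu_k\ge0$. Let $D_k$ be the relative entropy of $\nu_k$ with respect to the uniform law. Given $\xi=(\xi_t)$, generate $W$ as follows. If $A_1,\ldots,A_n$ are distinct, draw independent $V_t\sim\nu_{K_t}$ and set $W_{A_t}=V_t-U_t$ for $t\in[n]$. Draw all other coordinates independently and uniformly. If the labels are not distinct, draw $W$ uniformly. The joint law of $(S,W)$ defines a kernel $P_{W|S}$. Comparing $P_{W|\xi}$ with the uniform law on $\sW$ gives
\begin{equation}\label{eq:lbI}
I(S;W)\le I(\xi;W)\le n\sum_{k=0}^m\frac{p_kD_k}{k+1}.
\end{equation}

Given all the $K_s$ and $A_s$, the mean of $f(W,\xi_t)$ is $\theta_{K_t}$ if $t\in[n]$ and $A_1,\ldots,A_n$ are distinct. Otherwise it is zero. The labels are distinct with probability at least $1/2$. Also, $\sum_{t=1}^n\min\{k+1,n-t+1\}\ge n(k+1)/2$ for $k<n$. By property 2,
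\begin{equation}\label{eq:lbgen}
\gen\ge\frac12\cdot\frac34\cdot\frac12\sum_{k=0}^mp_k\theta_k .
\end{equation}
We make two choices of the parameters, one for each sum in \eqref{eq:tau}.

\paragraph{First choice.}
Take $m=n-1$, and put
\[
H=\sum_{k=0}^mp_k(k+1)\ge\frac14\Big(1+\sum_{k<n}b_k\Big),\qquad\lambda=\sqrt{2r/H}.
\]
Let $\Phi^{-1}$ be the standard Gaussian quantile function. Choose $\nu_k$ so that $\Phi^{-1}$ has law $\mathcal N(\lambda(k+1),1)$ under it. Then $D_k=\lambda^2(k+1)^2/2$, and the right side of \eqref{eq:lbI} equals $\eps$.

Let every $\varphi_k$ be $\Phi^{-1}$ clipped symmetrically, at a level so high that $\theta_k\ge\lambda(k+1)/2$ for all $k$. Clipping a symmetric variable decreases its moment generating function, so the loss is $1$-subgaussian. By \eqref{eq:lbgen}, $\gen\ge\frac3{32}\sqrt{2rH}$.

If we take $m=0$ instead, the data are i.i.d., $H=1$, and the generalization error tends to $\sqrt{2r}$ as $N$ and the clipping level grow. This shows that the constants in \eqref{eq:XR} and Theorem~\ref{th:var} cannot be reduced.

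\paragraph{Second choice.}
Let $m$ be the largest $k<n$ with $b_k>kr$, or $0$ if there is none. Suppose $m\ge1$. Let $\varphi_0=0$ and let $\nu_0$ be uniform. For $k\ge1$, let $\varphi_k=\pm a_k$ on the two halves of $\mathbb T$, where $a_k=\sqrt{\log(4/b_k)}$.

By property 3, $\PP[|f(w,Z)|\ge s]\le e^{-s^2}$ for $s>0$, so $\E f^{2j}\le j!$. By symmetry and $(2j)!\ge2^j(j!)^2$, we get $\E e^{sf}\le e^{s^2/2}$ for all real $s$. Thus the loss is $1$-subgaussian.

Since $a_k$ is nondecreasing,
\[
H'\triangleq\sum_{k=1}^mp_k(k+1)a_k^2\ge\sum_{j=1}^m\sum_{k=j}^mp_ka_j^2\ge\frac14\sum_{j=1}^mh(b_j).
\]
Put $\lambda=\sqrt{r/(8H')}$ and $\gamma_k=\lambda(k+1)a_k$. Keeping only the term $k=m$ in $H'$ shows that
\[
\gamma_k^2\le\gamma_m^2\le\frac{(m+1)r}{2b_m}\le1 .
\]
Let $\nu_k$ have density $1\pm\gamma_k$ on the half where $\varphi_k=\pm a_k$. Then $\theta_k=a_k\gamma_k$ and $D_k\le\gamma_k^2$. Now \eqref{eq:lbI} gives $I(S;W)\le n\lambda^2H'\le\eps$, and \eqref{eq:lbgen} gives $\gen\ge\frac3{16}\sqrt{rH'/8}$.

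\paragraph{Conclusion.}
Keep $m$ as in the second choice, and let $H'=0$ if $m=0$. For $m+2\le k<n$ we have $b_k\le b_{m+1}\le(k-1)r$. Hence the second sum in \eqref{eq:tau} involves only $k\le m+1$. Since $h\le1$,
\[
1+\tau(b,r)\le2+\sum_{k<n}b_k+\sum_{k\le m}h(b_k)\le8H+4H'.
\]
The better of the two choices proves the theorem.\qed

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}

Let $Z_i\in\R^N$ consist of $N$ independent copies of the chain described after \eqref{eq:DV}. The transition operator of one copy is self-adjoint with spectrum $\{1,1/2\}$. The product chain is therefore reversible, with absolute spectral gap $1/2$. Take $\sW=\{\pm1\}\times[N]$ and $\ell((s,j),z)=sz_j$. This loss is standard Gaussian for every hypothesis.

A given copy starts above $\sqrt n$ and never moves with probability $q=2^{1-n}(1-\Phi(\sqrt n))$. Choose $N=\lceil1/q\rceil$, so that $\log(2N)\le C_1n$ for a universal $C_1\ge1$. Then $\min_wL_S(w)\le-\sqrt n$ with probability at least $1-1/e$, and $\min_wL_S(w)\le0$ always.

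With probability $p=\eps/(C_1n)$, independently of $S$, output an empirical risk minimizer. Otherwise output a fixed hypothesis. By convexity of mutual information in the kernel, $I(S;W)\le p\log(2N)\le\eps$. The generalization error is at least $p(1-1/e)\sqrt n=(1-1/e)\eps/(C_1\sqrt n)$.\qed

\end{document}
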